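# A Short Proof of Stability for Covariance Constrained Online LQ Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance constrained online linear quadratic (COCO-LQ) control, due to Qu, Shi, Lale, Anandkumar and Wierman, controls a linear time-varying (LTV) system by solving one semi-definite program (SDP) per step. Their main theorem states that the closed loop is input-to-state stable if the SDPs are feasible and the design parameter satisfies $\alpha<1/2$. We prove this with one chain of three matrix inequalities. The chain shows that all closed-loop matrices contract the same norm, which depends only on the noise covariance. The explicit bound printed in the original theorem is false as written, because of two slips in its constants. Our proof gives the bound with the same hypotheses, the same decay rate and the best possible constants. We also show that the threshold $1/2$ cannot be raised.

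## 1. Introduction

A linear time-invariant (LTI) feedback loop is stable when its eigenvalues lie inside the unit circle. This test fails for linear time-varying (LTV) systems, since a product of stable matrices can grow exponentially. An online controller must therefore choose each gain so that it works together with later gains, designed for dynamics that have not yet been revealed.

Qu et al. (2021) achieve this by adding a covariance constraint to the SDP for linear quadratic control. They prove that the resulting algorithm, COCO-LQ, is input-to-state stable (ISS) however fast the system changes. Their proof has three stages. First, it shows that every minimizer of the SDP has low rank, by solving an auxiliary Lyapunov equation and contradicting optimality. Second, it uses this structure to build a change of coordinates for each time step, and verifies the three conditions of sequential strong stability. Third, it bounds products of closed-loop matrices, weighing the contraction within each coordinate system against the expansion in passing to the next.

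The algorithm itself never compares one time step with another. This suggests a question:

> *Can the stability of COCO-LQ be read off from the constraints of a single SDP?*

**Contributions.** We show that it can. Let $W$ be the noise covariance. The closed-loop matrix $M$ of any feasible point satisfies
$$MWM^\top\preceq \frac{\alpha}{1-\alpha}\,W .$$
Since $W$ does not depend on time, one norm contracts at every step, and ISS follows by summing a geometric series. The proof uses no optimality, no rank structure, no auxiliary Lyapunov equation and no sequential strong stability. In particular, the guarantee extends from optimal solutions to all feasible ones.

The constants printed in the original theorem need correction (Section 3). To confirm that our statement gives up nothing, we prove separately that its constants are optimal. The same construction shows that ISS can fail for every $\alpha\in[1/2,1)$. Qu et al. ask whether the condition $\alpha<1/2$ can be relaxed, and for guarantees covering all instances the answer is thus no.

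**Related work.** The closest work is Qu et al. (2021), and we know of no other proof of their theorem. Our ingredients come from the study of both LTI and LTV systems.

*LTI Systems.* Cohen et al. (2018) study the covariance SDP with fixed dynamics, changing costs and a trace constraint, and they introduce sequential strong stability. In proving their Theorem 4.2, they use a Schur complement to show that every feasible point yields a stable gain. The middle inequality of our chain is their step, and we reprove it in one line.

*LTV Systems.* Qu et al. already note that the state covariance in their SDP lies between $W$ and $W/(1-\alpha)$. They use this to bound and compare their changes of coordinates. Our observation is that these bounds make $x^\top W^{-1}x$ a common Lyapunov function, so no time-varying coordinates are needed. Common quadratic Lyapunov functions are a classical tool for switched systems (Shorten et al., 2007), and the passage from a Lyapunov inequality to ISS is standard (Jiang and Wang, 2001). Later work treats other information patterns. Lin et al. (2021) obtain ISS from sufficiently long predictions. Yu et al. (2023) and Bartos et al. (2025) stabilize unknown LTV systems, using time-varying certificates and restrictions on the variation or range of the parameters.

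**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the operator norm it induces, $\preceq$ for the semi-definite order, and $e_1,e_2,\dots$ for the standard basis vectors. The condition number of $W\succ0$ is $\kappa_W=\|W\|\,\|W^{-1}\|$. Empty sums and empty suprema are $0$, and $0^0=1$.

## 2. Model & Background

The state $x_t\in\mathbb R^d$ evolves under an input $u_t\in\mathbb R^p$ and a disturbance $w_t\in\mathbb R^d$ according to
$$x_{t+1}=A_tx_t+B_tu_t+w_t. \tag{1}$$
The controller sees $x_t$ and $G_t:=[A_t\ \ B_t]$ before it picks $u_t$. It is designed for cost matrices $Q,R\succ0$ and a nominal noise covariance $W\succ0$. All our bounds hold trajectory by trajectory, so both $G_t$ and $w_t$ may be chosen adversarially.

**Stability.** Let $\mathcal K_\infty$ be the class of continuous increasing bijections of $[0,\infty)$.

**Definition (ISS).** The closed loop is *input-to-state stable* if every trajectory satisfies
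$$\|x_t\|\le\beta_1(\|x_{t_0}\|,t-t_0)+\beta_2\big(\sup\nolimits_k\|w_k\|\big)\qquad\text{for all } t\ge t_0,$$
where $\beta_2$ and each $\beta_1(\cdot,n)$ are fixed functions in $\mathcal K_\infty$, and $\beta_1(a,n)\to0$ as $n\to\infty$ for every $a$.

**Controller.** COCO-LQ has a parameter $\alpha\in[0,1)$. At time $t$ it minimizes $\operatorname{Tr}(Q\Sigma_{xx})+\operatorname{Tr}(R\Sigma_{uu})$ over symmetric matrices $\Sigma=\begin{bmatrix}\Sigma_{xx}&\Sigma_{xu}\\ \Sigma_{xu}^\top&\Sigma_{uu}\end{bmatrix}$ of size $d+p$, subject to
$$\Sigma_{xx}=G_t\Sigma G_t^\top+W, \tag{2a}$$
$$\Sigma\succeq0, \tag{2b}$$
$$G_t\Sigma G_t^\top\preceq\alpha\Sigma_{xx}. \tag{2c}$$
It then plays $u_t=K_tx_t$ with $K_t=\Sigma_{xu}^\top\Sigma_{xx}^{-1}$. This gain is defined at every feasible point, because (2a) and (2b) give $\Sigma_{xx}\succeq W\succ0$. Throughout, we set
$$M_t=A_t+B_tK_t,\qquad \rho=\sqrt{\frac{\alpha}{1-\alpha}} .$$
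Thus $x_{t+1}=M_tx_t+w_t$, and $\rho<1$ exactly when $\alpha<1/2$.

## 3. A Naive Approach

One might first try to show that $M_t$ contracts the Euclidean norm. The theorem in Section 4.2 of Qu et al. (arXiv version) would imply this, since its conclusion is printed as
$$\|x_t\|\le\rho^{t-t_0}\|x_{t_0}\|+\frac{\kappa\rho}{1-\rho}\sup_{t_0\le k<t}\|w_k\|,\qquad \kappa=\frac{\kappa_W}{\sqrt{1-\alpha}}. \tag{3}$$
However, each of the two coefficients in (3) can be too small.

**Example.** Let $\alpha=1/10$, so that $\rho=1/3$. Take $d=2$, $p=1$ and $B_t=0$, so that $M_t=A_t$.

(a) Let $W=\operatorname{diag}(1,36)$ and $A_t=2e_2e_1^\top$. Then $\Sigma=\operatorname{diag}(1,40,0)$ is feasible. With $x_0=e_1$ and $w_0=0$ we get $\|x_1\|=2$, whereas (3) allows only $1/3$.

(b) Let $W=I$ and $A_t=0$. Then $\Sigma=\operatorname{diag}(1,1,0)$ is feasible. With $x_0=0$ and $w_0=e_1$ we get $\|x_1\|=1$, whereas (3) allows only $\sqrt{10}/6<1$.

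Both slips can be traced in Appendix A of Qu et al. The estimate there carries a factor $\kappa$ on the first term, which is missing from (3), and its geometric series omits the term $\rho^0$. With these repaired, their argument gives
$$\|x_t\|\le\kappa\rho^{t-t_0}\|x_{t_0}\|+\frac{\kappa}{1-\rho}\sup_{t_0\le k<t}\|w_k\|, \tag{4}$$
so their conclusion that COCO-LQ is ISS stands. Part (a) also shows that a one-step contraction argument needs a different norm.

## 4. Main Result

Section 4.1 introduces that norm, Section 4.2 gives the stability guarantee, and Section 4.3 shows that the guarantee is sharp. The complete proofs are in the Appendix.

### 4.1 The Noise-Weighted Norm

In part (a) of the example, the state grows by moving into a direction in which the nominal noise is large. We discount such directions by setting
$$|x|_W=\|W\|^{1/2}\,\|W^{-1/2}x\| .$$
The eigenvalues of $\|W\|\,W^{-1}$ lie in $[1,\kappa_W]$, so
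$$\|x\|\le|x|_W\le\sqrt{\kappa_W}\,\|x\|. \tag{5}$$

### 4.2 Stability

**Theorem 1.** *Let $0\le\alpha<1/2$. Suppose that (2a)–(2c) are feasible at every time, and let $K_t$ come from any feasible point, such as the minimizer used by COCO-LQ. Then the closed loop is ISS. Specifically, for every disturbance sequence and all $t\ge t_0$,*
$$\|x_t\|\le\sqrt{\kappa_W}\,\rho^{t-t_0}\|x_{t_0}\|+\Big(1+\frac{\sqrt{\kappa_W}\,\rho}{1-\rho}\Big)\sup_{t_0\le k<t}\|w_k\|. \tag{6}$$

Since $1\le\sqrt{\kappa_W}\le\kappa$, the bound (6) implies (4). The theorem rests on a fact about a single SDP.

**Lemma 2.** *Let $0\le\alpha<1$, and let $K_t$ come from a point satisfying (2a)–(2c). Then $|M_tx|_W\le\rho\,|x|_W$ for all $x\in\mathbb R^d$.*

The intuition is that $M_t$ sends a covariance that is at least $W$, namely $\Sigma_{xx}$, to one that is at most $\rho^2W$. It must then also send $W$ to at most $\rho^2W$. Appendix A proves the lemma and the theorem.

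### 4.3 Tightness and the Role of $\alpha$

The next result is not used in the proof of Theorem 1. It shows that the theorem cannot be improved, even for fully actuated systems and exact minimizers. Its proof is in Appendix B.

**Proposition 3.** *Let $0\le\alpha<1$. There are instances with $B_t=Q=R=I$, in which every SDP is feasible, on which COCO-LQ behaves as follows.*

*(a) For any $c\ge1$, any integer $n\ge1$ and any $r,b\ge0$, some instance with $d=3$ and $\kappa_W=c^2$ has a trajectory with $\|x_0\|=r$, $\|w_k\|=b$ for $0\le k<n$, and*
$$\|x_n\|=c\rho^n r+\Big(1+c\sum_{j=1}^{n-1}\rho^j\Big)b .$$

*(b) If $\alpha\ge1/2$, some instance with $d=2$, $W=I$ and $A_t$ of period two is not ISS.*

Suppose that a bound $\|x_n\|\le C_n\|x_0\|+C\sup_{k<n}\|w_k\|$ holds for all instances with a given $\alpha<1/2$ and a given $\kappa_W$. Taking $b=0$ in part (a) gives $C_n\ge\sqrt{\kappa_W}\,\rho^n$ for $n\ge1$. Taking $r=0$ and $n\to\infty$ gives $C\ge1+\sqrt{\kappa_W}\,\rho/(1-\rho)$. Hence every valid bound of this form follows from (6), the case $n=0$ being trivial. In particular, Theorem 1 implies the printed bound (3) for every pair $(\alpha,\kappa_W)$ for which (3) is true.

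## 5. Conclusion

The constraints of COCO-LQ force all closed-loop matrices to contract one fixed norm at rate $\sqrt{\alpha/(1-\alpha)}$. This explains why the speed of variation of the system is irrelevant, and it yields the optimal worst-case constants and threshold. We have not addressed two other questions of Qu et al.: thresholds adapted to a particular instance, and the regret of the algorithm.

## Appendix A. Proof of Theorem 1

### A.1 Proof of Lemma 2

Drop the index $t$. Since $\Sigma_{xu}=\Sigma_{xx}K^\top$, the matrices $\Sigma$ and $\begin{bmatrix}I\\K\end{bmatrix}\Sigma_{xx}\begin{bmatrix}I\\K\end{bmatrix}^\top$ agree outside the lower right block. In that block their difference is
$$\Sigma_{uu}-K\Sigma_{xx}K^\top=[-K\ \ I]\,\Sigma\,[-K\ \ I]^\top\succeq0 .$$
As $M=G\begin{bmatrix}I\\K\end{bmatrix}$, this gives the middle inequality in the chain
$$MWM^\top\ \preceq\ M\Sigma_{xx}M^\top\ \preceq\ G\Sigma G^\top\ \preceq\ \rho^2W. \tag{7}$$
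The first inequality holds because $W\preceq\Sigma_{xx}$. The last holds because substituting (2a) into (2c) gives $(1-\alpha)\,G\Sigma G^\top\preceq\alpha W$.

By (7), the matrix $L=W^{-1/2}MW^{1/2}$ satisfies $LL^\top\preceq\rho^2I$, so $\|L\|\le\rho$. Hence $\|W^{-1/2}Mx\|=\|LW^{-1/2}x\|\le\rho\,\|W^{-1/2}x\|$. ∎

### A.2 From Contraction to ISS

The bound (6) is trivial for $t=t_0$. Let $t>t_0$ and $\bar w=\sup_{t_0\le k<t}\|w_k\|$. By Lemma 2 and (5), we have $|x_{k+1}|_W\le\rho\,|x_k|_W+\sqrt{\kappa_W}\,\bar w$ for $t_0\le k<t$. Iterating gives
$$|x_{t-1}|_W\le\sqrt{\kappa_W}\Big(\rho^{t-1-t_0}\|x_{t_0}\|+\frac{\bar w}{1-\rho}\Big).$$
Substituting this into $\|x_t\|\le\|M_{t-1}x_{t-1}\|+\bar w\le\rho\,|x_{t-1}|_W+\bar w$ yields (6). ISS follows with $\beta_1(a,n)=\sqrt{\kappa_W}\max\{\rho,\tfrac12\}^n a$ and $\beta_2(a)=\sqrt{\kappa_W}\,a/(1-\rho)$. ∎

## Appendix B. Proof of Proposition 3

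The instances are nilpotent variants of the alternating triangular system in Section 3 of Qu et al. For these, the SDP can be solved by hand.

**Lemma 4.** *Suppose that $N^2=0$ and $NWN^\top\preceq\rho^2W$. If $A_t=2N$ and $B_t=Q=R=I$, then the SDP has a minimizer, and every minimizer gives $M_t=N$.*

*Proof.* Let $\Sigma$ be feasible, and let $(x,u)$ be a centered Gaussian vector with covariance $\Sigma$. By (2a), the parallelogram law and $\Sigma_{xx}\succeq W$, the objective equals
$$\begin{aligned}
\operatorname{Tr}W+\mathbb E\|2Nx+u\|^2+\mathbb E\|u\|^2
&=\operatorname{Tr}W+2\,\mathbb E\|Nx\|^2+2\,\mathbb E\|Nx+u\|^2\\
&\ge\operatorname{Tr}W+2\operatorname{Tr}(NWN^\top).
\end{aligned}$$
Equality forces $u=-Nx$ almost surely. In that case $K_t=-N$, and so $M_t=N$.

It remains to attain equality. Let $x$ have covariance $X=W+NWN^\top$, put $u=-Nx$, and let $\Sigma\succeq0$ be the covariance of $(x,u)$. Since $N^2=0$, we have $G_t\Sigma G_t^\top=NXN^\top=NWN^\top$. Thus (2a) holds, (2c) reduces to the hypothesis $NWN^\top\preceq\rho^2W$, and the inequality above is an equality. ∎

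**Proof of Proposition 3.** (a) Take $W=\operatorname{diag}(1,1,c^2)$. Let $v_0,\dots,v_{n-1}$ alternate between $e_1$ and $e_2$, and let $v_n=e_3$. Put $g_t=\rho$ for $t<n-1$ and $g_{n-1}=c\rho$. Define $N_t=g_tv_{t+1}v_t^\top$ for $t<n$ and $N_t=0$ for $t\ge n$, and set $A_t=2N_t$.

For $t<n$ we have $v_t\perp v_{t+1}$ and $v_t^\top Wv_t=1$. Therefore
$$N_t^2=0,\qquad N_tWN_t^\top=g_t^2\,v_{t+1}v_{t+1}^\top\preceq\rho^2W .$$
So Lemma 4 applies at every step and gives $M_t=N_t$. Choose $x_0=rv_0$ and $w_t=bv_{t+1}$ for $t<n$. Then $x_t=s_tv_t$ for $t\le n$, where $s_0=r$ and $s_{t+1}=g_ts_t+b$. Hence
$$\|x_n\|=c\rho\Big(\rho^{n-1}r+b\sum_{j=0}^{n-2}\rho^j\Big)+b,$$
which is the claimed value.

(b) Take $d=2$ and $W=I$. Let $v_t$ alternate between $e_1$ and $e_2$ for all $t$, and set $A_t=2\rho\,v_{t+1}v_t^\top$. Lemma 4 gives $M_t=\rho\,v_{t+1}v_t^\top$. With $x_0=v_0$ and no disturbance, $x_t=\rho^tv_t$. Since $\rho\ge1$, the state does not tend to zero, so the closed loop is not ISS. ∎
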